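# UNIQUENESS OF REDESCENDING *M*-ESTIMATES OF LOCATION AND SCATTER FOR WELL-SPREAD SAMPLES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniqueness theorem of Kent and Tyler (1991) requires $(s+\lambda)u(s)$ to increase, where $u$ is the weight function and $1/\lambda$ is the average weight. This excludes Huber's weights and the $t$ weights on $\nu<1$ degrees of freedom. We show that, if the dimension $p$ is large and the sample is well spread, it is enough that $su(s)$ increase, subject to bounds on the size of $u$ and on the tails. No symmetry is assumed. For large $p$, samples of size $n\ge Cp$ from log-concave laws, and from a class of heavy-tailed scale mixtures of them, are well spread with high probability. If also $n\le p^4$, then with high probability the $t$ likelihood has a single critical point for every $\nu>p/(n-1)$; below that value it is unbounded. A smaller relaxation, for samples in general position, is given in every dimension.

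*Key words and phrases.* Redescending $M$-estimate, uniqueness, Huber weights, multivariate $t$-distribution, small-ball condition.

## 1. Introduction

Let $y_1,\dots,y_n\in\mathbb R^p$ have empirical distribution $P_n$, and let $u\ge0$ be a continuous function on $[0,\infty)$. A simultaneous $M$-estimate of location and scatter is a pair $(\mu,\Sigma)$, with $\Sigma$ positive definite, such that

$$\operatorname{ave}\{u(s_i)(y_i-\mu)\}=0,\qquad \operatorname{ave}\{u(s_i)(y_i-\mu)(y_i-\mu)'\}=\Sigma. \tag{1.1}$$

Here $s_i=(y_i-\mu)'\Sigma^{-1}(y_i-\mu)$, and averages are over $i$. The solutions are the critical points of

$$L(\mu,\Sigma)=\sum_i\rho(s_i)+\tfrac12n\log|\Sigma|,\qquad 2\rho'=u. \tag{1.2}$$

This paper asks when there is only one of them.

Put $\psi(s)=su(s)$. The basic result is due to Kent and Tyler (1991), cited below as KT. Their Condition M says that $u$ is nonincreasing and $\psi$ is strictly increasing. Their Condition D\* says that, for every flat $F$ of dimension $k<p$,

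$$P_n(F)<1-(p-k)/a_0,\qquad a_0=\lim_{s\to\infty}\psi(s).$$

Under these conditions a solution exists. By their Theorem 3.2 it is unique if $(s+\lambda)u(s)$ is strictly increasing, where $1/\lambda=\operatorname{ave}\{u(s_i)\}$. Since $\operatorname{ave}\{\psi(s_i)\}=p$, every solution has $\lambda\le\lambda_u$, where

$$\lambda_u^{-1}=\sup_{b>0}\inf_{s\ge0}\{(s+b)u(s)-p\}/b. \tag{1.3}$$

We take $\lambda_u=\infty$ if the right side is not positive. Their Theorem 3.3 states the condition with $\lambda_u$ in place of $\lambda$.

The condition on $(s+\lambda)u(s)$ has no counterpart when the location is known, and it is restrictive. It fails for Huber's weights $u(s)=a_0/\max(s,s_0)$. It also fails for the $t$ weights $u_\nu(s)=(p+\nu)/(s+\nu)$ with $\nu<1$. It cannot simply be deleted, because some samples then have several solutions [Gabrielsen (1982)].

Later work has mostly stayed within the $t$ family with $\nu\ge1$. Kent, Tyler and Vardi (1994) showed that the identity $\lambda=1$ is peculiar to the $t$ weights. Dudley, Sidenko and Wang (2009) and Dümbgen, Pauly and Schweizer (2015) extended the $t$ theory to general distributions. For other redescending weights there are results for symmetric populations [Tatsuoka and Tyler (2000); see also Kent and Tyler (2001)]. As Huber (1981) pointed out, symmetry is of no help for samples. Ouzir, Pascal and Pesquet (2023) still describe the joint problem as open, and they obtain uniqueness by regularization. We know of no earlier theorem giving uniqueness for Huber's weights, or for $u_\nu$ with $\nu<1$, at asymmetric multivariate samples of size proportional to $p$.

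Our main result, Theorem 3.1, removes the condition on $(s+\lambda)u(s)$ when $p$ is large and the sample satisfies a quantitative version of D\*. Only $\psi$ has to be monotone. In the simplest case the remaining requirements are $a_0=O(p)$ and $\lambda_u\sup u\le\alpha n$ for a fixed $\alpha<1/2$. The theorem is deterministic and allows a cluster of nearly coincident points. In that generality the constant $1/2$ is best possible. The lower bound on $p$ is a constant which we have not evaluated, and some such bound is necessary.

Several ingredients are borrowed. The vectors $(y_i',1)'$ and the coercivity of $L$ come from KT. Deducing uniqueness from the local nature of all critical points follows Mäkeläinen, Schmidt and Styan (1981). Convexity of $\rho$ in $\log s$ underlies the work of Auderset, Mazza and Ruh (2005) and Wiesel (2012) on scatter. For Tyler's estimate with known location, Franks and Moitra (2020) and Lau and Ramachandran (2025) used spectral gaps of the kind in (5.10). Our condition on the sample resembles the pseudorandom condition of the latter paper and the small-ball condition of Koltchinskii and Mendelson (2015). The new step is an a priori estimate, valid at every solution of the joint equations, showing that the nonconvexity caused by the unknown location is too small to produce a saddle point.

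Section 2 gives a local criterion and a first improvement valid in all dimensions. Section 3 contains the main theorem and its consequences for random samples. Section 4 treats the $t$ and Huber estimates. The proofs are collected in Section 5.

## 2. A local criterion

The following condition is assumed throughout. It is weaker than Condition M with $a_0>p$, and it admits Huber's weights with $a_0>p$.

**Condition M₀.** The supremum $u^*$ of $u$ is finite. The function $\psi$ is nondecreasing, has limit $a_0\in(p,\infty]$, and is strictly increasing on the set where $\psi<a_0$.

A *weight vector* is a probability vector $q=(q_1,\dots,q_n)$ under which the sample has a nonsingular covariance matrix. Let $\xi_i$ be the observations standardized by the $q$-weighted mean and covariance, so that

$$\sum q_i\xi_i=0,\qquad\sum q_i\xi_i\xi_i'=I. \tag{2.1}$$

Put $\pi_i=q_i|\xi_i|^2$ and, when $\xi_i\ne0$, $\theta_i=\xi_i/|\xi_i|$. Then $\sum\pi_i\theta_i\theta_i'=I$ and $\sum\pi_i=p$. The leverage of observation $i$ is

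$$\ell_i=q_i+\pi_i=\max_f\frac{q_if(y_i)^2}{\sum_jq_jf(y_j)^2}, \tag{2.2}$$

where $f$ ranges over the nonzero affine functions. Each solution of (1.1) has an associated weight vector, for which

$$q_i=\lambda u(s_i)/n,\qquad s_i=\lambda|\xi_i|^2,\qquad\pi_i=\psi(s_i)/n. \tag{2.3}$$

For $\nu\ge0$, a symmetric matrix $H$ and a vector $h$, define

$$Q_\nu(H,h)=\operatorname{tr}H^2+\tfrac12|h|^2-\sum_iq_i\frac{(\xi_i'H\xi_i+h'\xi_i)^2}{|\xi_i|^2+\nu}. \tag{2.4}$$

When $\nu=0$ and $\xi_i=0$, the fraction is read as $|h|^2$.

**Definition 2.1.** A weight vector is *stable* if $Q_0(H,h)>0$ for all $(H,h)\ne0$ with $\operatorname{tr}H=0$.

**Lemma 2.1.** *Assume D\*. Suppose that at every solution of (1.1) one of the following holds:*

(a) *the weight vector is stable;*

(b) *for some $\nu>0$, $Q_\nu$ is positive definite and $(s+\nu\lambda)u(s)$ is nondecreasing.*

*Then (1.1) has exactly one solution, and it minimizes $L$.*

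The form $Q_1$ is always positive semidefinite, which accounts for the condition of KT. For samples in general position there is some slack.

**Theorem 2.1.** *Let the sample be in general position, with $n\ge p+2$, and let $K<n$. There is a number $\nu_K\in(0,1)$, depending only on the sample and $K$, with the following property. If D\* holds, $(s+\lambda_u)u(s)\le K$ for all $s$, and $(s+\nu_K\lambda_u)u(s)$ is nondecreasing, then (1.1) has exactly one solution.*

For such samples and $a_0<n$, the choice $K=a_0$ recovers Theorem 3.3 of KT. A choice $K\in(p+1,n)$ covers $u_\nu$ for all $\nu$ in an interval extending below 1. The gain is not quantified, however, and our real aim is to replace $\nu_K$ by 0. The next result shows that stability is the right property for this purpose.

**Proposition 2.1.** *Assume D\*, and let $u$ be continuously differentiable with $u'<0<\psi'$. Suppose that at some solution no $\xi_i$ is zero and $Q_0$ takes a negative value. Then for every $\varepsilon>0$ there is a weight function $\tilde u$ satisfying Condition M, with the same $a_0$ and with $|\tilde u/u-1|\le\varepsilon$, for which (1.1) has more than one solution.*

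If no $\xi_i$ is zero, then

$$Q_0(0,h)=\tfrac12|h|^2-\sum q_i(h'\theta_i)^2,$$

and the matrix $\sum q_i\theta_i\theta_i'$ has trace 1. Hence $Q_0$ always takes negative values when $p=1$. It does so when $p=2$ unless that matrix equals $I/2$. This is why a restriction on the dimension is needed. In high dimension the trace can be shared among many directions.

## 3. Well-spread samples

Equations (1.1) are affinely equivariant, so the conditions below may be checked in any one affine coordinate system. Put $d=p+1$ and

$$z_i=(y_i',1)',\qquad\zeta_i=d^{1/2}z_i/|z_i|,\qquad\sigma_i(v)^2=1-(v'\zeta_i)^2/d,$$

where $v\in\mathbb R^d$ is a unit vector. Thus $\sigma_i(v)$ is the sine of the angle between $v$ and $z_i$. Let $\omega$ be a positive function on $(0,1]$ with $\omega(t)\to0$ as $t\to0$. Let $0<\delta\le1$, and let $m\ge1$ be an integer.

**Condition S$(\omega,\delta,m)$.** For every unit vector $v$ and every $t\in(0,1]$:

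(i) $P_n\{|v'\zeta_i|\le t\}\le\omega(t)+\delta$;

(ii) $\operatorname{ave}\{((v'\zeta_i)^2-1/t)_+\}\le\omega(t)+\delta$;

(iii) there is a set $J$ of at most $m$ indices such that

$$\frac dn\sum_{i\notin J}\sigma_i(v)^{-2}\,1\{\sigma_i(v)^2\le1/8\}\le\delta.$$

Part (i) says that thin slabs contain few observations. Part (ii) says that no small group of observations dominates a direction. Part (iii) limits clustering, apart from $m$ points; in it $0^{-2}$ is read as $\infty$. The $\zeta_i$ have fixed length, so the condition is compatible with heavy tails.

**Theorem 3.1.** *Fix $\omega$, $\Lambda\ge1$ and $0<\alpha<1/2$. There exist $\delta>0$ and $p_0$ such that the following holds for all $p\ge p_0$. Let the sample satisfy S$(\omega,\delta,m)$, and let $u$ satisfy M₀. Assume one of the tail conditions*

(T1) $a_0\le\Lambda p$;

(T2) *$u$ is nonincreasing and $\max_i|y_i|^2\le\Lambda p$.*

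*Assume also one of the center conditions*

(C1) $m\lambda_uu^*\le\alpha n$;

(C2) *$m=1$, $\min_i|y_i|^2\ge1/\delta$, and*

$$\inf_{s\ge0}\Big(s+\frac n{2u^*}\Big)u(s)>\frac{np}{n-1}. \tag{3.1}$$

*Then D\* holds, (1.1) has exactly one solution, and this solution minimizes $L$.*

The center conditions are mild. If $u$ satisfies Condition M and $a_0>p$, then $\lambda_u<\infty$, so (C1) holds once $n/m$ is large enough. For the weights covered by Theorem 3.3 of KT, putting $b=\lambda_u$ in (1.3) gives $\lambda_uu^*\le p+1$. By contrast, (C1) allows $\lambda_uu^*$ to be of order $n/m$.

We next turn to random samples. Let the $y_i$ be independent copies of

$$\mu_0+A(RX), \tag{3.2}$$

where $A$ is nonsingular and $R>0$ is a scalar independent of $X\in\mathbb R^p$, with $ER^{-10}<\infty$. The upper tail of $R$ is unrestricted. The vector $X$ is subject to the following condition.

**Condition X$(\kappa)$.** For every unit vector $a\in\mathbb R^p$, the variable $a'X$ has a density bounded by $\kappa$, and

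$$E(a'X)^{20}\le\kappa,\qquad E\big[p/\{|X|^2-(a'X)^2\}\big]^{10}\le\kappa.$$

For large $p$, every isotropic log-concave $X$ satisfies this condition with an absolute constant $\kappa$. The first two requirements are standard properties of log-concave laws on the line. The third follows from the bound

$$P(|Z|\le\varepsilon k^{1/2})\le(C\varepsilon)^{c\sqrt k},\qquad 0<\varepsilon<1/C,$$

for isotropic log-concave $Z\in\mathbb R^k$ [Paouris (2012); see also Klartag and Milman (2011)]. Model (3.2) therefore includes all log-concave laws, all elliptical $t$ laws, and skewed analogues of the latter.

**Lemma 3.1.** *There is a function $\omega$, depending only on $\kappa$ and the law of $R$, with the following property. For each $\delta\in(0,1/2]$ there is a constant $C$, depending also on $\delta$, such that if $p\ge C$ and $n\ge Cp$, then the sample satisfies S$(\omega,\delta,1)$ with probability at least $1-Cn^{-1/4}$. The coordinates are those in which $\mu_0=0$ and $A=I$. On the same event, every sample obtained by replacing $k\le\delta n/d$ observations satisfies S$(\omega,2\delta,k+1)$.*

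**Theorem 3.2.** *Fix $\kappa$, the law of $R$, $\Lambda\ge1$ and $0<\alpha<1/2$. There is a constant $C$ such that, if $p\ge C$ and $n\ge Cp$, then with probability at least $1-Cn^{-1/4}$ the following statements hold simultaneously for all $u$ satisfying M₀.*

(a) *Suppose $a_0\le\Lambda p$, $0\le k\le n/(Cp)$ and $(k+1)\lambda_uu^*\le\alpha n$. Then (1.1) has exactly one solution after any $k$ observations have been replaced by arbitrary points.*

(b) *Suppose $n\le p^4$, $a_0\le\Lambda p$ and (3.1) holds. Then (1.1) has exactly one solution.*

(c) *Suppose $R\equiv1$ and $X$ is isotropic log-concave. Then (b) remains true with the bound on $a_0$ replaced by the assumption that $u$ is nonincreasing.*

*In each case the solution minimizes $L$.*

For the log-concave samples in part (c), Condition M and inequality (3.1) are thus all that is needed.

## 4. The multivariate *t* and Huber *M*-estimates

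Consider weight functions with $a_0<\infty$ such that

$$\psi(s)/a_0+u(s)/u^*\ge1\qquad\text{for all }s\ge0. \tag{4.1}$$

The $t$ weights satisfy (4.1) with equality. It also holds for Huber's weights, and for the weights (3.10) of KT, which are constant in the middle and have $t$ tails.

Taking $b=a_0/u^*$ in (1.3) gives $\lambda_uu^*\le a_0/(a_0-p)$. Hence (C1) holds if

$$m/n\le\alpha(1-p/a_0).$$

This is the requirement that D\* places on a point of multiplicity $m$, with a safety factor $\alpha$.

Condition (C2) removes the safety factor. By (4.1), the left side of (3.1) is at least $\min(a_0,n/2)$. For $n>2p+1$, therefore, (3.1) holds whenever $a_0>np/(n-1)$. In the other direction, for small $\varepsilon$,

$$2L(y_1,\varepsilon I)\le\text{const}+\{(n-1)a_0-np\}\log(1/\varepsilon).$$

Theorem 3.2(b) now gives an exact threshold.

**Corollary 4.1.** *In the setting of Theorem 3.2, let $p\ge C$ and $Cp\le n\le p^4$. With probability at least $1-Cn^{-1/4}$, the following hold for all $u$ satisfying M₀, (4.1) and $a_0\le\Lambda p$.*

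(i) *If $a_0>np/(n-1)$, then $L$ has exactly one critical point, which is its minimum.*

(ii) *If $a_0<np/(n-1)$, then $L$ is unbounded below.*

*In particular, the $t$ likelihood has exactly one critical point for every $\nu>p/(n-1)$, and it is unbounded for $0<\nu<p/(n-1)$.*

For the last statement take $\Lambda=2$, which covers $\nu<1$. The range $\nu\ge1$ is covered by Section 4 of KT, since the sample is almost surely in general position. Thus for these samples the threshold for uniqueness drops from $\nu=1$ to the threshold for existence.

For general weight functions the safety factor cannot be removed.

**Proposition 4.1.** *Let $\omega$ be the function given by Lemma 3.1 for standard normal samples, and let $\Lambda=2$. For every $\alpha>1/2$, the conclusion of Theorem 3.1 under (T1) and (C1) is false, whatever the choice of $\delta$ and $p_0$. It is false even for weight functions satisfying Condition M.*

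Our proof of Theorem 3.1 yields a large value of $p_0$. For $3\le p<p_0$ we prove only the improvement in Theorem 2.1. We also do not treat the more general equations of Maronna (1976), which use different weight functions for location and scatter.

## 5. Proofs

**Proof of Lemma 2.1.** Under D\*, the sublevel sets of $L$ are compact, by Lemma 2.2 of KT applied as in their Section 3. A minimizer therefore exists. The matrix logarithm identifies the parameter space with a Euclidean space. A coercive $C^1$ function on a Euclidean space with two strict local minima has a further critical point which is not a local minimum [Struwe (2008), Theorem II.1.1]. It is thus enough to prove that every solution is a strict local minimum.

By equivariance take the solution to be $(0,I)$, so that $y_i=\lambda^{1/2}\xi_i$. Parametrize a neighborhood of it by

$$\Sigma=(I+H)^{-2},\qquad\mu=-\lambda^{1/2}(I+H)^{-1}h.$$

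The squared distances become $\lambda|(I+H)\xi_i+h|^2$. Let $\Delta(H,h)$ be $2/n$ times the change in $L$, and put $\nu=0$ in case (a).

As a function of $\log(s+\nu\lambda)$, the quantity $2\rho(s)$ has derivative $(s+\nu\lambda)u(s)$, so it is convex. Its tangent lines give $\Delta\ge T_\nu$, where

$$T_\nu(H,h)=\sum_iq_i(|\xi_i|^2+\nu)\log\frac{|(I+H)\xi_i+h|^2+\nu}{|\xi_i|^2+\nu}-2\log|I+H|. \tag{5.1}$$

When $\nu=0$ the terms with $\xi_i=0$ are omitted, which is legitimate because $\rho$ is nondecreasing.

Expand (5.1) to second order, using (2.1). The linear terms cancel, and the quadratic part is $2Q_\nu$. If terms were omitted, the quadratic part exceeds $2Q_0$ by $|h|^2$ times their total weight. This settles case (b).

In case (a), $T_0$ is unchanged when $(I+H,h)$ is multiplied by a positive scalar, because $\sum\pi_i=p$. Such a multiplication achieves $\operatorname{tr}H=0$. Stability then shows that $T_0>0$ near the origin, except on the line where $h=0$ and $H$ is a multiple of $I$. On that line $T_0=0$.

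There is an index $i$ with $s_i>0$ and $\psi(s_i)<a_0$. Otherwise we would have $p=a_0\{1-P_n(\{\mu\})\}$, contrary to D\*. Since $\psi$ is strictly increasing near this $s_i$, the corresponding tangent inequality is strict along the line. Hence $\Delta>0$ there too, except at the origin. □

**Proof of Theorem 2.1.** Let $\mathcal W$ be the set of weight vectors with $\max_i\ell_i\le K/n$. Take $q\in\mathcal W$, and relabel so that $q_1\ge\dots\ge q_n$. In (2.2), use the affine function which equals 1 at $y_1$ and 0 at $y_2,\dots,y_{p+1}$. This gives

$$K/n\ge q_1/(q_1+Cq_{p+2}),$$

where $C$ depends only on the sample. Since $q_1\ge1/n$ and $K<n$, the weight $q_{p+2}$ is bounded away from zero. It follows that $\mathcal W$ is compact.

Put $x_i=(\xi_i',1)'$ and

$$M=\begin{pmatrix}H&h/2\\h'/2&0\end{pmatrix}.$$

Since $\sum q_ix_ix_i'=I$,

$$Q_1(H,h)=\sum q_i\{|Mx_i|^2-(x_i'Mx_i)^2/|x_i|^2\}\ge0.$$

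For $q\in\mathcal W$, equality requires $M$ to have $p+2$ eigenvectors, any $p+1$ of which are linearly independent. Then $M$ is a multiple of the identity, and its zero corner entry forces $M=0$. By compactness there is $\nu_K\in(0,1)$ such that $Q_{\nu_K}$ is positive definite throughout $\mathcal W$.

At any solution $\ell_i=(s_i+\lambda)u(s_i)/n\le K/n$, so its weight vector lies in $\mathcal W$. The form $Q_\nu$ is nondecreasing in $\nu$. Lemma 2.1(b) therefore applies with $\nu=\nu_K\lambda_u/\lambda\ge\nu_K$. □

**Proof of Proposition 2.1.** The function $\phi(t)=\log\psi(e^t)$ satisfies $0<\phi'<1$. On a short interval around each distinct point $\log s_i$, alter $\phi'$ continuously so that it vanishes at that point and stays in $(0,1)$ elsewhere. Do this without changing its integral on either side of the point, by offsetting a narrow dip with a low bump.

The resulting weight function $\tilde u$ satisfies Condition M. It agrees with $u$ at each $s_i$ and outside the chosen intervals. If the intervals are short enough, then $|\tilde u/u-1|\le\varepsilon$.

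The given point is still a solution. Since $\tilde\psi'(s_i)=0$, the difference $\Delta-T_0$ is now of smaller than second order. The quadratic part of $\Delta$ is therefore $2Q_0$, so the point is not a local minimum. Under D\* a minimizer exists, and it is a second solution. □

**Proof of Theorem 3.1.** The letters $c$ and $C$ denote positive constants depending only on $\omega$ and $\Lambda$. At finitely many places we require $\delta$ to be small or $p$ to be large. In particular

$$\eta=\delta+\omega(d^{-1/2})+d^{-1/2}$$

can be made as small as we please.

By S(ii), for every unit vector $v$, index set $B$ and $t\in(0,1]$,

$$\operatorname{ave}\{(v'\zeta_i)^21_B\}\le P_n(B)/t+\omega(t)+\delta,\qquad\operatorname{ave}(v'\zeta_i)^2\le C_1:=\omega(1)+2. \tag{5.2}$$

Taking $t=d^{-1/2}$ in S(ii) gives, for $d\ge6$,

$$\operatorname{ave}\big[(v'\zeta_i)^21\{(v'\zeta_i)^2\ge2d^{1/2}\}\big]\le2\eta,\qquad P_n\{\sigma_i(v)^2\le1/8\}\le3\eta/d. \tag{5.3}$$

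We verify D\* and then show that the weight vector of every solution is stable. Lemma 2.1 will complete the proof.

*Step 1. Condition D\*.* Let $F$ be a flat of dimension $k$, with $1\le k<p$. The $\zeta_i$ with $y_i\in F$ lie in a proper subspace of dimension $k+1$. Letting $t\to0$ in S(i) gives $P_n(F)\le\delta$. Sum (5.2) over an orthonormal basis of the subspace. For a suitable $t$ and small $\delta$,

$$dP_n(F)\le(k+1)\{\delta/t+\omega(t)+\delta\}\le(k+1)/2\le k.$$

Hence $P_n(F)<k/p<1-(p-k)/a_0$.

By S(iii), no point has multiplicity above $m$. It remains to check that $m/n<1-p/a_0$. Under (C2) this follows by letting $s\to\infty$ in (3.1), and it is trivial if $a_0=\infty$. Under (C1) it follows from

$$\lambda_u^{-1}\le\sup_{b>0}\{\min(bu(0),a_0)-p\}/b\le u^*(1-p/a_0).$$

*Step 2. Coordinates adapted to a solution.* Fix a solution. The vector $\xi_i$ is the image of $z_i$ under a $p\times d$ matrix of rank $p$. Take its singular value decomposition and rotate the $\xi_i$, which does not affect stability. We obtain an orthonormal basis $e_0,\dots,e_p$ of $\mathbb R^d$ and numbers $0<g_1\le\dots\le g_p$ such that

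$$\xi_{ik}=g_k\zeta_{ik}/\tau_i\quad(1\le k\le p),\qquad\text{where }\zeta_{ik}=e_k'\zeta_i,\quad\tau_i=d^{1/2}/|z_i|.$$

Note that $\tau_i$ is the last coordinate of $\zeta_i$ in the original basis, so (5.2) and (5.3) apply to it. Put

$$\bar g^2=\frac1p\sum_{k=1}^pg_k^2,\qquad N_i=\sum_{k=1}^pg_k^2\zeta_{ik}^2,\qquad\sigma_i=\sigma_i(e_0),\qquad\beta_i=q_i/\tau_i^2.$$

Then $|\xi_i|^2=N_i/\tau_i^2$ and $\pi_i=\beta_iN_i$.

If $N_i<t^2p\bar g^2/2$, then $\sum_kg_k^21\{|\zeta_{ik}|\le t\}>p\bar g^2/2$. Averaging this over $i$ and using S(i) gives the first of the following bounds. The second comes from (5.2).

$$P_n\{N_i<t^2p\bar g^2/2\}\le2\omega(t)+2\delta,\qquad\operatorname{ave}N_i\le C_1p\bar g^2. \tag{5.4}$$

*Step 3. A bound on the $\pi_i$.* We show that there is a constant $\Lambda_1\ge1$, depending only on $\omega$ and $\Lambda$, such that

$$\pi_i\le\Lambda_1p/n\qquad\text{for all }i. \tag{5.5}$$

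Under (T1) this is immediate from (2.3).

Under (T2), let $\tilde s$ be a median of the values $s_i=\lambda N_i/\tau_i^2$. Choose $t$ with $\omega(t)\le1/32$, and let $\delta\le1/32$. By (5.4), at most $n/8$ indices have $N_i<t^2p\bar g^2/2$. By (5.2), at most $n/8$ have $\tau_i^2>8C_1$. Hence $\tilde s\ge c\lambda p\bar g^2$. Since $\tau_i^{-2}\le\Lambda$, we also have $\tilde s\le2\operatorname{ave}s_i\le C\lambda p\bar g^2$.

The monotonicity of $u$ and $\psi$ gives

$$\psi(s)\le\psi(\tilde s)\max(1,s/\tilde s).$$

As $\operatorname{ave}\psi(s_i)=p$, it follows that $cp\le\psi(\tilde s)\le2p$. Every index with $s_i\le\tilde s$ thus has $q_i\ge\lambda u(\tilde s)/n\ge c/(n\bar g^2)$. At least $n/4$ of these indices also have $\tau_i^2\le8C_1$ and $|\zeta_{ip}|>t$. Therefore

$$1=\sum q_i\xi_{ip}^2\ge cg_p^2/\bar g^2.$$

Consequently $s_i\le\lambda\Lambda dg_p^2\le C\tilde s$ for all $i$. This gives $\psi(s_i)\le Cp$, which is (5.5).

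*Step 4. The $g_k$ are comparable.* Let $G$ be the set of indices with

$$\pi_i\ge p/(2n),\qquad N_i\le4\Lambda_1C_1p\bar g^2,\qquad\sigma_i^2>1/8.$$

By (5.5) and $\sum\pi_i=p$, the first requirement holds for a fraction at least $1/(2\Lambda_1)$ of the indices. By (5.4) and (5.3), the other two exclude fractions at most $1/(4\Lambda_1)$ and $1/(8\Lambda_1)$. So $P_n(G)\ge1/(8\Lambda_1)$.

Apply S(i) with $\omega(t)+\delta\le1/(32\Lambda_1)$. For any two unit vectors $v$ and $\tilde v$,

$$\#\{i\in G:\ |v'\zeta_i|\ge c,\ |\tilde v'\zeta_i|\ge c\}\ge cn. \tag{5.6}$$

On $G$ we have $\beta_i=\pi_i/N_i\ge c/(n\bar g^2)$. Hence $\sum_{i\in G}\beta_i(v'\zeta_i)^2\ge c/\bar g^2$ for every unit vector $v$. Take first $v=e_p$, noting that $\sum\beta_ig_p^2\zeta_{ip}^2=1$, and then take $v$ to be the last coordinate axis. This gives

$$g_p\le C\bar g,\qquad1\ge\sum_{i\in G}q_i\ge c/\bar g^2. \tag{5.7}$$

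To bound $g_1$ from below, use the identity $\sum\pi_i\theta_{i1}^2=1$. Since $g_1$ is the smallest of the $g_k$,

$$\theta_{i1}^2=\frac{g_1^2\zeta_{i1}^2}{N_i}\le\frac{\zeta_{i1}^2}{d-\zeta_{i0}^2}\le\frac{\zeta_{i0}^2+\zeta_{i1}^2}d.$$

The last inequality holds because $\zeta_{i0}^2+\zeta_{i1}^2\le d$. Let $B=\{i:N_i<t^2p\bar g^2/2\}$. By (5.2), (5.4) and (5.5), for any $t'\in(0,1]$,

$$\sum_{i\in B}\pi_i\theta_{i1}^2\le2\Lambda_1\big[\{2\omega(t)+2\delta\}/t'+\omega(t')+\delta\big].$$

Choose $t'$, then $t$, then $\delta$ small enough to make this at most $1/2$. The remaining indices then give

$$\tfrac12\le\sum_{i\notin B}\pi_i\theta_{i1}^2\le2\Lambda_1C_1g_1^2/(t^2\bar g^2).$$

Thus $g_1\ge c\bar g$. Since $N_i\ge g_1^2d\sigma_i^2$, we conclude that

$$N_i\ge cd\bar g^2\sigma_i^2,\qquad\beta_i\le\frac C{n\bar g^2\sigma_i^2}. \tag{5.8}$$

*Step 5. The scatter part of $Q_0$.* For a unit vector $a\in\mathbb R^p$,

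$$a'\theta_i=\Big(\sum_ka_kg_ke_k\Big)'\zeta_i\Big/N_i^{1/2}.$$

The vector in parentheses has length at least $c\bar g$. By (5.6) and the definition of $G$, any two unit vectors $a$ and $\tilde a$ therefore satisfy

$$\sum\pi_i(a'\theta_i)^2(\tilde a'\theta_i)^2\ge c/p. \tag{5.9}$$

Let $H$ have trace zero, eigenvalues $\chi_k$ and orthonormal eigenvectors $a^{(k)}$. Since $\operatorname{tr}H^2=\sum\pi_i|H\theta_i|^2$,

$$\operatorname{tr}H^2-\sum_i\pi_i(\theta_i'H\theta_i)^2=\sum_{k<l}(\chi_k-\chi_l)^2\sum_i\pi_i(\theta_i'a^{(k)})^2(\theta_i'a^{(l)})^2.$$

Now $\sum_{k<l}(\chi_k-\chi_l)^2=p\operatorname{tr}H^2$. So (5.9) gives a constant $\gamma>0$, depending only on $\omega$ and $\Lambda$, such that

$$\sum\pi_i(\theta_i'H\theta_i)^2\le(1-\gamma)\operatorname{tr}H^2. \tag{5.10}$$

*Step 6. The location part of $Q_0$.* Let $J$ be the set given by S(iii) for $v=e_0$. We may assume that $\sigma_i^2\le1/8$ on $J$. Every index with $\xi_i=0$ lies in $J$. By (5.3) and (5.5),

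$$\sum_{i\in J}\pi_i\le C\eta. \tag{5.11}$$

By (5.7) and (5.8), $q_i\le C\tau_i^2/(n\sigma_i^2)$. Divide the indices outside $J$ into three groups.

- Those with $\sigma_i^2\le1/8$ have total weight at most $C\delta$, by S(iii) and $\tau_i^2\le d$.
- Those with $\sigma_i^2>1/8$ and $\tau_i^2\ge2d^{1/2}$ have total weight at most $C\eta$, by (5.3).
- The rest have $|\xi_i|^2=N_i/\tau_i^2\ge cd^{1/2}$, so that $q_i\le Cd^{-1/2}\pi_i$.

Since $\sum\pi_i(h'\theta_i)^2=|h|^2$, the three groups together give

$$\sum_{i\notin J}q_i(h'\theta_i)^2\le C\eta|h|^2. \tag{5.12}$$

*Step 7. The weight of $J$.* We claim that

$$\sum_{i\in J}q_i\le\alpha. \tag{5.13}$$

Under (C1) this holds because $q_i\le\lambda_uu^*/n$.

Under (C2), suppose that $J=\{j\}$ and $q_j>\alpha$. We first show that

$$\pi_j\le\tfrac23(1-q_j). \tag{5.14}$$

If $q_j\le3/4$, this follows from (5.11). If $q_j>3/4$, put $b=n/(2u^*)$. By (3.1), $(s_i+b)u(s_i)>np/(n-1)$ for all $i$. Summing over $i\ne j$ and dividing by $n$ gives

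$$p-\pi_j+b(1-q_j)/\lambda>p.$$

Since $1/\lambda=u(s_j)/(nq_j)\le u^*/(nq_j)$, we obtain $\pi_j\le(1-q_j)/(2q_j)$. This proves (5.14), which says that $1-\ell_j\ge(1-q_j)/3$.

For a bound in the other direction, use the affine function $f(y)=v'(y',1)'$ in (2.2), with $v=z_j/|z_j|$. By (C2),

$$q_jf(y_j)^2=q_j|z_j|^2\ge q_j/\delta.$$

By (5.8), (5.2) and S(iii),

$$\sum_{i\ne j}q_if(y_i)^2=\sum_{i\ne j}\beta_i(v'\zeta_i)^2\le C\bar g^{-2}(8C_1+\delta)\le C(1-q_j).$$

The last inequality uses (5.7) and $j\notin G$, which also show that $q_j<1$. Hence $1-\ell_j\le C\delta(1-q_j)/q_j$. Comparing the two bounds gives $q_j\le3C\delta$, a contradiction for small $\delta$. This proves (5.13).

*Step 8. Stability.* Let $\operatorname{tr}H=0$. For $\xi_i\ne0$ put

$$x_i=\pi_i^{1/2}\theta_i'H\theta_i,\qquad w_i=q_i^{1/2}h'\theta_i.$$

For $\xi_i=0$ put $x_i=0$ and $w_i=q_i^{1/2}|h|$. The sum in (2.4), with $\nu=0$, is then $\sum(x_i+w_i)^2$. By (5.10)–(5.13),

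$$\sum_ix_i^2\le(1-\gamma)\operatorname{tr}H^2,\qquad\sum_{i\in J}x_i^2\le C\eta\operatorname{tr}H^2,$$

$$\sum_{i\in J}w_i^2\le\alpha|h|^2,\qquad\sum_{i\notin J}w_i^2\le C\eta|h|^2.$$

Bound $\sum x_iw_i$ by the Cauchy–Schwarz inequality, separately on $J$ and on its complement. The result is

$$Q_0(H,h)\ge\gamma\operatorname{tr}H^2+(\tfrac12-\alpha-C\eta)|h|^2-C\eta^{1/2}(\operatorname{tr}H^2)^{1/2}|h|.$$

For small $\eta$ the right side is positive unless $(H,h)=0$. The weight vector is therefore stable. □

**Proof of Lemma 3.1.** Constants now depend on $\kappa$ and the law of $R$ and, from Step 2 on, also on $\delta$. Write a unit vector as $v=(v_1',v_0)'$, with $v_1\in\mathbb R^p$. A generic $\zeta$ satisfies

$$v'\zeta=d^{1/2}(v_1'X+v_0/R)\big/(|X|^2+R^{-2})^{1/2}.$$

*Step 1. Population bounds.* The Cauchy–Schwarz inequality and Condition X give

$$E|v'\zeta|^5\le\{E(d/|X|^2)^5\,E|v_1'X+v_0/R|^{10}\}^{1/2}\le C.$$

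In particular $E((v'\zeta)^2-1/t)_+\le Ct$.

Outside an event of probability at most $Ct$ we have $|X|^2+R^{-2}\le d/t$. Then $|v'\zeta|\le t$ implies $|v_1'X+v_0/R|\le t^{1/2}$. If $|v_1|\ge t^{1/4}$, the latter event has probability at most $2\kappa t^{1/4}$, as one sees by conditioning on $R$. If $|v_1|<t^{1/4}$ and $t\le1/16$, then $|v_0|\ge1/2$, and the event forces either $|v_1'X|\ge t^{1/8}$ or $R\ge t^{-1/8}/4$. So the population versions of S(i) and S(ii) hold, with no $\delta$ term, for

$$\omega(t)=Ct^{1/4}+P(R\ge t^{-1/8}/4).$$

It also follows that $cI\le E\zeta\zeta'\le CI$.

*Step 2. Parts (i) and (ii).* Let $\delta'>0$ be small, depending on $\delta$. The slabs $\{|v'\zeta|\le r\}$ form a class of VC dimension $O(d)$. For $n\ge Cd$, the inequality of Vapnik and Chervonenkis (1971) shows that their empirical and true probabilities differ uniformly by at most $\delta'$, except with probability $Ce^{-cn}$. This gives S(i).

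We also claim that

$$\|\operatorname{ave}\zeta_i\zeta_i'-E\zeta\zeta'\|\le\delta' \tag{5.15}$$

in operator norm, except with probability $Cn^{-1/4}$. If $d\le n^{1/4}$, this follows from Chebyshev's inequality, since the expected squared Frobenius norm is at most $d^2/n$.

If $d>n^{1/4}$, we use Corollary 2 of Tikhomirov (2018). It states that, for $n\ge2d$ independent copies $Z_i$ of a centered isotropic vector in $\mathbb R^d$ whose one-dimensional marginals have uniformly bounded fifth moments,

$$\|\operatorname{ave}Z_iZ_i'-I\|\le C\{\max_i|Z_i|^2/n+(d/n)^{1/2}\}$$

with probability at least $1-1/d$. Apply it to $Z_i=\pm(E\zeta\zeta')^{-1/2}\zeta_i$, with independent random signs. Since $|Z_i|^2\le Cd$, (5.15) follows for $n\ge Cd$.

For $x\ge0$ we have $(x-T)_+=x-\int_0^T1\{x>r\}\,dr$. On the two events above, therefore,

$$\operatorname{ave}((v'\zeta_i)^2-T)_+\le E((v'\zeta)^2-T)_++(1+T)\delta'.$$

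Choose $T_0$ so that the expectation at $T=T_0$ is at most $\delta/2$ for all $v$, and take $\delta'=\delta/\{2(1+T_0)\}$. Then S(ii) holds for $1/t\le T_0$. It holds for $1/t>T_0$ because the left side is nonincreasing in $T$.

*Step 3. Part (iii).* Given $v$, choose a unit vector $a$ with $v_1\in\mathbb Ra$. The distance from $z=(RX',1)'$ to the line $\mathbb Rv$ is at least $R\{|X|^2-(a'X)^2\}^{1/2}$. Hence

$$\sigma(v)^{-2}\le1+U/d,\qquad U=\frac{d\{(a'X)^2+R^{-2}\}}{|X|^2-(a'X)^2}.$$

Condition X gives $EU^5\le C$. If $\sigma(v)^2\le1/2$, then $U\ge d$ and $d\sigma(v)^{-2}\le2U$.

Let $\sigma_{ij}$ be the sine of the angle between $z_i$ and $z_j$, and put

$$W_{ij}=4d\sigma_{ij}^{-2}1\{\sigma_{ij}^2\le1/2\}.$$

For $j\ne i$, the preceding bounds give $E(W_{ij}^4\mid y_i)\le C/d$. For large $p$ the conditional mean of $W_{ij}$ is thus at most $\delta/2$. Given $y_i$, the $W_{ij}$ are independent, and their centered sum has fourth moment at most $Cn^2$. By Markov's inequality and a union bound,

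$$\max_i\frac1n\sum_{j\ne i}W_{ij}\le\delta$$

except with probability $C/n$.

Now take any unit vector $v$, and let $i$ minimize $\sigma_i(v)$. The sine of the angle is a metric on lines through the origin, so $\sigma_{ij}\le2\sigma_j(v)$ for all $j$. For $j\ne i$ it follows that

$$d\sigma_j(v)^{-2}1\{\sigma_j(v)^2\le1/8\}\le W_{ij}.$$

Thus S(iii) holds with $J=\{i\}$.

Finally, replacing $k$ observations changes the left side of S(i) by at most $k/n$, and that of S(ii) by at most $kd/n$. In S(iii), the replaced indices can be added to $J$. □

**Proof of Theorem 3.2.** Take $\omega$ from Lemma 3.1, and then take $\delta$ and $p_0$ from Theorem 3.1. Apply Lemma 3.1 with $\delta/2$. Part (a) follows from (T1) and (C1), with $m=k+1$.

For part (b), Markov's inequality gives

$$P(|RX|^2<1/\delta)\le\delta^{-5}ER^{-10}E|X|^{-10}\le Cp^{-5}.$$

If $n\le p^4$, then $\min_i|y_i|^2\ge1/\delta$ except with probability $C/p\le Cn^{-1/4}$. So (C2) applies.

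For part (c), an isotropic log-concave vector satisfies $P(|X|^2>\Lambda_0p)\le e^{-\sqrt p}$ for an absolute constant $\Lambda_0$ [Paouris (2006)]. We may assume from the outset that $\Lambda\ge\Lambda_0$. The bound on the sample in (T2) then fails with probability at most $p^4e^{-\sqrt p}\le Cn^{-1/4}$. □

**Proof of Proposition 4.1.** We may assume that $\delta$ is small enough for Step 1 of the proof of Theorem 3.1. Fix $\alpha'$ with $1/2<\alpha'<\min(\alpha,1)$, and fix a large $p\ge p_0$. For large $N$, Lemma 3.1 provides nonzero points $y_1,\dots,y_N$ satisfying S$(\omega,\delta/2,1)$.

Let $k=\lfloor\delta N/(2d)\rfloor$, and let $a$ be a unit vector. Form a sample of size $n=2N+2k$ from the points $\pm y_i$ and $k$ copies of each of $\pm\varepsilon a$. For every $\varepsilon\ge0$ it satisfies S$(\omega,\delta,m)$ with $m=2k+2$.

Define $\nu$ by $2k(p+\nu)/(n\nu)=\alpha'$. Then $\nu\le1$, so $u_\nu$ satisfies (T1). For this weight function $\lambda=\lambda_u=1$, and for large $N$,

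$$m\lambda_uu^*/n=\alpha'(1+1/k)<\min(\alpha,1).$$

In particular $m/n<1-p/a_0$, so D\* holds by Step 1.

Let $\Sigma_\varepsilon$ be the estimate of scatter with $\mu$ fixed at 0, which exists by Theorem 2.2 of KT. By symmetry, $(0,\Sigma_\varepsilon)$ solves (1.1). Started at $\Sigma_0$, the reweighting iteration (2.7) of KT for the $\varepsilon$-sample is nondecreasing, and it converges to $\Sigma_\varepsilon$ by their Theorem 2.3. Hence $\Sigma_\varepsilon\ge\Sigma_0$.

As $\varepsilon\to0$, the squared distances of the $2k$ added points therefore tend to 0, and their total weight tends to $\alpha'>1/2$. Fix a small $\varepsilon>0$, and take $h\ne0$ parallel to the $\xi_i$ of these points. Then $Q_0(0,h)<0$.

Proposition 2.1 now gives a weight function $\tilde u$ satisfying Condition M, with the same $a_0$, for which (1.1) has more than one solution. The ratio $\tilde u/u_\nu$ can be taken uniformly as close to 1 as we wish. Putting $b=\nu$ in (1.3) shows that (C1) then holds for $\tilde u$. □
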